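# Minimax rates that convex hull testing cannot reach

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kim and Zhou (2015) obtained the exact logarithmic factor in manifold estimation from Le Cam's test between two convex hulls. We show that this method, optimized over all its choices, can miss the minimax rate under polynomial metric entropy. For every $a>0$ we construct an i.i.d. model whose minimax rate is $\{\sqrt{\log n}/(n\log\log n)\}^a$, while the best convex hull bound has order $n^{-a}$. Reductions to finitely many separated hypotheses, such as Fano's, do no better, nor does Assouad's lemma in its usual form. A smaller but still unbounded gap occurs for specially constructed classes of manifolds, observed without noise, under Hausdorff loss. The proof combines an occupancy problem with the polynomial Freiman–Ruzsa theorem.

**MSC subject classifications:** Primary 62C20; secondary 62G05, 11B30.

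**Keywords and phrases:** minimax lower bound, convex hull testing, manifold estimation, occupancy problem.

## 1. Introduction

Let $Y_1,\dots,Y_n$ be drawn independently from an unknown member $Q$ of a family $\mathcal Q$. The target $\theta(Q)$ lies in a metric space $(\Theta,\rho)$, and the minimax risk over possibly randomized estimators is
$$R_n=\inf_{\hat\theta}\sup_{Q\in\mathcal Q}\mathbb E_{Q^n}\rho(\hat\theta,\theta(Q)).$$
Call two subfamilies $2\gamma$-separated if their sets of targets are at distance at least $2\gamma$. Le Cam (1973), in the form given by Yu (1997), showed that
$$R_n\ge L_n:=\sup\ \gamma\,|\mathbb P_0\wedge\mathbb P_1|. \tag{1}$$
The supremum is over all $\gamma>0$, all $2\gamma$-separated $\mathcal Q_0,\mathcal Q_1$, and all mixtures $\mathbb P_i$ of $\{Q^n:Q\in\mathcal Q_i\}$. The affinity $|\mathbb P_0\wedge\mathbb P_1|$ is one minus the total variation distance.

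For noiseless estimation of a $d$-dimensional manifold under Hausdorff loss, Genovese et al. (2012) obtained the lower bound $n^{-2/d}$ from two single distributions. Kim and Zhou (2015) raised it to the true rate $(\log n/n)^{2/d}$ by using mixtures on both sides of (1). Their logarithm comes from occupancy: some cell of the manifold receives no observation. They noted how rarely (1) had been used at full strength. Their success raises the question whether, at full strength, it always gives the right rate.

There are positive answers in important cases. For real functionals, under convexity or regularity conditions, see Donoho and Liu (1991), Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). For Hellinger-type losses under entropy conditions, tests among many hypotheses give the rate (Birgé 1983; Yang and Barron 1999), and such tests never beat (1) by more than a constant (Lemma 10 below). Chen et al. (2024) place the classical bounds in a common framework. We know of no published model with polynomial entropy in which (1) has been shown to miss the rate.

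Our main result, Theorem 1, gives such a model. Its risk contains an occupancy factor that no test between separated hypotheses detects. Theorem 2 carries the phenomenon into the manifold model of Kim and Zhou. Both examples are built for this purpose, and we do not claim that the method fails for any standard smoothness class.

The difficulty is to control every pair of priors at once. We show that two indistinguishable priors generate a graph with many short walks. Suitable linear maps spread the endpoints of these walks over large subsets of a Hamming cube, which forces the two supports to come close. The spreading step adapts an idea of Li and Zhong (2024), who built linear condensers from dimension expanders and the theorem of Gowers, Green, Manners and Tao (2025).

Section 2 states the results and explains the construction. Section 3 proves them, with auxiliary arguments deferred to Section 4.

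## 2. Main theorems

We first define the other two classical bounds. Let
$$L_n^F=\sup\ \gamma\,\inf_{\hat\imath}\max_{i\le k}\sup_{Q\in\mathcal Q_i}Q^n(\hat\imath\ne i),$$
where the supremum is over all finite collections of pairwise $2\gamma$-separated families, and $\hat\imath$ may be randomized. Fano's inequality applied to a packing gives at most $L_n^F$.

For Assouad's bound, take distributions $Q_\tau\in\mathcal Q$, $\tau\in\{0,1\}^k$, and pseudometrics $\rho_i$ with $\sum_i\rho_i\le\rho$. Suppose that $\rho_i(\theta(Q_\tau),\theta(Q_{\tau'}))\ge\alpha$ whenever $\tau,\tau'$ differ only in coordinate $i$. Let $L_n^A$ be the supremum, over all such choices, of
$$\frac{k\alpha}{2}\min_{\tau,\tau'\text{ adjacent}}|Q_\tau^n\wedge Q_{\tau'}^n|.$$
This is the form in Yu (1997). We make no claim about variants of it that use mixtures.

Write $N(\gamma)$ for the number of balls of radius $\gamma$ needed to cover $\theta(\mathcal Q)$. Put $\lg=\log_2$ and
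$$\lambda(n)=\frac{\sqrt{\log n}}{\log\log n}.$$

**Theorem 1.** *For every $a>0$ there are a countable family $\mathcal Q$ on a countable sample space and a metric loss, with $\log N(\gamma)=O(\gamma^{-1/a})$, such that*
$$R_n\asymp\Big(\frac{\lambda(n)}{n}\Big)^a,\qquad L_n\asymp n^{-a},\qquad L_n^F+L_n^A=O(n^{-a}).$$

**Theorem 2.** *Let $d\ge1$ and $a>2/d$. There is a countable family $\mathcal Q$ with the following properties. Each member is supported on a smooth compact $d$-manifold without boundary, of reach at least $1/2$, inside a fixed ball of $\mathbb R^{d+1}$. Its density with respect to the uniform distribution on that manifold lies in $[1/2,2]$. For estimating the manifold under Hausdorff loss,*
$$R_n\asymp\Big(\frac{\lambda(\log n)}{n}\Big)^a,\qquad L_n\asymp n^{-a},\qquad L_n^F+L_n^A=O(n^{-a}).$$

Both theorems follow from a finite construction.

**Theorem 3.** *There is an absolute constant $C$ such that, for all sufficiently large integers $K$ and all integers $T\in[K,2^K]$, there are an integer $m$ with*
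$$\lg m\le CK^2\lg K\,\lg T,$$
*distributions $\{Q_x:x\in\{0,1\}^m\}$ on a finite set, and a metric $\rho$ on $\{0,1\}^m$ with values in $\{0,1,\dots,T\}$, satisfying the following.*

*(a) If $\rho(A_0,A_1)\ge2$, any mixtures of $\{Q_x:x\in A_0\}$ and of $\{Q_x:x\in A_1\}$ have affinity less than $1/T$. In particular $L_1\le1/2$.*

*(b) With $K$ observations, the Bayes risk under the uniform prior is at least $T/4$.*

*(c) With $k$ observations, $x$ can be recovered exactly with error probability at most $2^{2K-k}$. Also $|Q_x\wedge Q_{x'}|\le1/2$ for $x\neq x'$.*

Thus one observation tests any two sets at distance 2, yet $K$ observations cannot estimate $x$ better than a quarter of the diameter.

**Remark 1 (Occupancy with the usual loss).** Let $x$ record the directions of the bumps in the construction of Kim and Zhou. Under Hausdorff loss, any two distinct strings are separated. One can therefore split the strings into two classes so that a single unobserved bump leaves the class in doubt, for example by parity.

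**Remark 2 (Occupancy with another loss).** We keep strings that differ in one coordinate at distance $T$, so an unobserved coordinate is still costly. We then declare many other pairs to be at distance one. There must be enough such pairs to join every two indistinguishable sets, but no short chain of them may change exactly one coordinate.

The last statement is included only to calibrate Theorem 1. It combines standard tools, and we claim no novelty for it.

**Proposition 4.** *Let $\mathcal Q$ be dominated, let $\gamma>0$ satisfy $\gamma\ge L_n$, and let $\ell\ge2$ be an integer with $\log N(\gamma)\le2^\ell$. Then $R_{28\ell n}\le C\ell\gamma$, with $C$ absolute.*

In a dominated model with polynomial entropy, $L_n=O(n^{-a})$ therefore implies $R_n=O(n^{-a}(\log n)^{a+1})$. So the gap in Theorem 1 cannot be enlarged beyond a power of $\log n$. We do not determine the best power, which lies between $a/2$ and $a+1$.

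## 3. Proof of main results

The proof of Theorem 3 has four steps. We construct (i) the observations and (ii) the metric. We then (iii) turn a large affinity into a graph, and (iv) use walks on this graph to find two points at distance one.

Throughout, $K$ is large. Binary vectors are added over $\mathbb F_2$ and identified with their supports, and $|z|$ denotes Hamming weight. We need the following projection lemma, proved in Section 4.1. Here $|U/V|$ is the number of cosets of $V$ that meet $U$.

**Lemma 5.** *There are absolute constants $c_0\in(0,1/2]$ and $C_0$ such that, if $q\ge16$ and $D\ge C_0\lg q$, then $\mathbb F_2^{2D}$ has $D$-dimensional subspaces $V_1,\dots,V_q$ with these properties.*

*(i) $|V_i\cap V_{i'}|\le4q^2$ for $i\ne i'$.*

*(ii) If $U\subseteq\mathbb F_2^{2D}$ is nonempty and $u=\lg|U|$, then among any 16 distinct indices there is an $i$ with*
$$\lg|U/V_i|\ge u/2+c_0\min(u,2D-u)-C_0\lg q.$$

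### 3.1. Construction of the finite model

Put $\epsilon=T^{-3}$ and define
$$\alpha_0=\epsilon,\qquad \alpha_{h+1}=\min\Big\{1-\epsilon,\ \alpha_h+\frac{c_0}2\min(\alpha_h,1-\alpha_h)\Big\}. \tag{2}$$
Choose an absolute constant $C_1\ge10$ so large that $\alpha_s=1-\epsilon$ for $s=\lceil C_1\lg T\rceil$. Set
$$r=\lceil\lg K\rceil,\quad J=4Kr,\quad q=T^8,\quad \Lambda=8^s,\quad b=24sJ,\quad \delta=2^{-b}.$$
Then
$$\Lambda\ge3^sT^{10},\qquad \Lambda^J=\delta^{-1/8},\qquad 2Kbr\le T^3. \tag{3}$$

Call the $J$ elements of $[r]\times[4K]$ *axes*. Regard $[q]^s$ as the set of leaves of a $q$-ary tree of height $s$. A *site* is a pair $(f,y)$, where $f$ assigns to each axis either a leaf or a symbol $*$, and $y\in[2^{b(K+1)}]$. Let $I$ be the set of sites and $m=|I|$. Since $\lg T\le K$, we have $\lg m\le9sJK+b(K+1)$, and hence
$$m+1\le2^{2Kb}. \tag{4}$$
This gives the size bound in Theorem 3. For an axis $j$, and for $\omega$ a leaf or $*$, let $I_{j,\omega}$ be the set of sites with $f(j)=\omega$.

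The parameter is $x\in\mathbb F_2^I$. One observation from $Q_x$ is generated as follows.

1. Draw $c_1,\dots,c_r\in[4K]$ and a leaf $\omega$, independently and uniformly.
2. Call $(f,y)$ *eligible* if $f(e,c_e)\in\{\omega,*\}$ for every $e\in[r]$, and $f(e,c_e)=\omega$ for at least one $e$.
3. Form a set $E$ by including each eligible site independently with probability $\delta$.
4. Report the *design* $\xi=(c_1,\dots,c_r,\omega,E)$ and the restriction of $x$ to $I\setminus E$.

*Proof of Theorem 3(c).* A given site is hidden by $k$ observations with probability at most $\delta^k$. Taking $k=1$ gives the affinity bound. By (4), some site is hidden by all $k$ observations with probability at most $\min(1,m\delta^k)\le2^{2K-k}$. □

In contrast,
$$\mathbb P(\text{some site is hidden by all of }K\text{ observations})\ge1/2. \tag{5}$$
To see this, say that an observation *uses* its $r$ axes $(e,c_e)$. With probability at least $1-K4^{-r}\ge1-1/K$, each observation uses an axis that no other uses. On each such axis let $f$ equal the leaf of the observation using it, and let $f=*$ elsewhere. All $2^{b(K+1)}$ sites $(f,y)$ are then eligible for every observation. With probability at least $1-\exp(-2^b)$, one of them lies in all $K$ hidden sets.

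### 3.2. Construction of the metric

By (4), there are fewer than $2^{2Kbw}$ nonzero vectors of weight at most $w$. A random choice therefore gives a linear map $\mathbb F_2^I\to\mathbb F_2^{2Kbw}$ that vanishes on none of them. Call it a *$w$-syndrome*.

Assign an axis $j(k)$ to each *level* $k\ge1$, cycling through all axes with period $J$. Put $w_k=6\cdot3^s\Lambda^k$ for $k\ge0$. We now fix $k\ge1$, write $j=j(k)$, and construct a linear map $\Phi_k$.

Let $D_h=2^h\cdot8Kb\Lambda^k$. For each node $v$ of height $h$ in the tree, define a linear map $\phi_v:\mathbb F_2^I\to\mathbb F_2^{D_h}$ as follows. For a leaf $\omega$, let $\phi_\omega(x)$ be a $4\Lambda^k$-syndrome of $x\cap I_{j,\omega}$. For a node $v$ of height $h+1$ with children $v1,\dots,vq$, let
$$\phi_v=\sum_{i=1}^q\iota_i\circ\phi_{vi}.$$
Here $\iota_i$ is an isomorphism from $\mathbb F_2^{D_h}$ onto the subspace $V_i$ of Lemma 5, taken with $D=D_h$.

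Let $\psi$ be a $Tw_{k-1}$-syndrome. By (3), its length $D'=2KbTw_{k-1}$ is at most $\epsilon D_s$. Put $D_k^*=D_s+D'$ and
$$\Phi_k=G\circ(\phi_{\rm root},\psi),$$
where the invertible matrix $G$ is chosen so that
$$0<|z|\le Tw_{k-1}\quad\Longrightarrow\quad|\Phi_kz|>D_k^*/4. \tag{6}$$
Such a matrix exists. There are at most $2^{\epsilon D_k^*}$ vectors $z$ in (6). For uniform invertible $G$, each $\Phi_kz$ is a uniform nonzero vector, so it violates (6) with probability at most $\exp(-D_k^*/8)$.

Finally let
$$S_k=\{z:\ |z|\le w_k,\ |\Phi_kz|\le D_k^*/(4T)\}.$$
Define $\rho(x,x')$ as the least number of elements of $\bigcup_kS_k$ that sum to $x+x'$, truncated at $T$. It equals $T$ if there is no such sum. This is a metric.

**Lemma 6.** *If $|x+x'|=1$, then $\rho(x,x')=T$.*

*Proof.* Otherwise take a shortest representation of $x+x'$, which has fewer than $T$ terms. Assign each term to a level $k$ with $S_k$ containing it. Let $z$ be the sum of the terms of the highest level $k$. Then $|\Phi_kz|<D_k^*/4$. Since $z$ is also the sum of $x+x'$ and the remaining terms, $|z|\le Tw_{k-1}$. By (6), $z=0$. Deleting the terms of level $k$ gives a shorter representation, a contradiction. □

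*Proof of Theorem 3(b).* On the event in (5), the posterior is invariant under flipping a hidden site. By Lemma 6 and the triangle inequality, every estimate has posterior expected loss at least $T/2$. □

### 3.3. From affinity to combinatorics

Let $A_0,A_1$ be disjoint sets carrying priors $\mu_0,\mu_1$ whose mixtures have affinity at least $1/T$. To prove part (a), we must show that $\rho(A_0,A_1)=1$. Put $\mu=\mu_0+\mu_1$.

We use bipartite graphs between $A_0$ and $A_1$ whose edges are coloured by leaves. A pair of vertices may be joined in several colours. A tree node $v$ is *active at* $x$ if some edge at $x$ has its colour in the subtree of $v$.

**Lemma 7.** *There are an axis $j$, a power of two $t\ge1$, and such a graph with at least one edge, with the following properties.*

*(i) If $\{x,x'\}$ is an edge of colour $\omega$, then $z=x+x'$ satisfies*
$$z\subseteq I_{j,\omega}\cup I_{j,*},\qquad|z|<2t,\qquad|z\cap I_{j,\omega}|\ge t/r.$$

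*(ii) If a leaf $\omega$ is active at $x$, there is a random neighbour $x'$ of $x$ in colour $\omega$ with $\mathbb P(x+x'\supseteq S)\le T^5\delta^{|S|}$ for all $S\subseteq I$.*

*(iii) An internal node active at $x$ has at least 16 children active at $x$.*

*Proof.* Given a design, partition the cube into classes $F$ of strings that agree outside $E$. Give each pair $x\in A_0\cap F$, $x'\in A_1\cap F$ the weight
$$\frac{\mu_0(x)\mu_1(x')}{\max\{\mu_0(F),\mu_1(F)\}},$$
with $0/0=0$. The weights at a vertex $x$ sum to at most $\mu(x)$. Their total is $\sum_F\min\{\mu_0(F),\mu_1(F)\}$, whose expectation over the design is the affinity.

For a pair of positive weight, $z=x+x'$ is a nonempty set of eligible sites. So for some power of two $t$ and some $e\in[r]$,
$$t\le|z|<2t,\qquad|z\cap I_{(e,c_e),\omega}|\ge t/r. \tag{7}$$
By (3) and (4), there are at most $T^3$ choices of $(t,e)$. For one of them, the pairs satisfying (7) have expected total weight at least $T^{-4}$. Discard all other pairs. The bound remains true conditionally on some value of $c_e$. Fix that value and put $j=(e,c_e)$.

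Let $\nu_\omega(x,x')$ be the expected retained weight of the pair, given this value of $c_e$ and the leaf $\omega$. When it is positive, join $x$ and $x'$ by an edge of colour $\omega$ and mass $q^{-s}\nu_\omega(x,x')$. Then (i) holds, the total mass is at least $T^{-4}$, and
$$\sum_{x':\,x+x'\supseteq S}\nu_\omega(x,x')\le\mu(x)\delta^{|S|}. \tag{8}$$

Apply the following rules to the remaining graph for as long as possible.

- If a leaf $\omega$ is active at $x$, but its edges at $x$ have $\sum_{x'}\nu_\omega(x,x')<T^{-5}\mu(x)$, delete these edges.
- If an internal node $v$ is active at $x$ with fewer than 16 active children, delete the edges at $x$ coloured in the subtree of $v$.

Each pair of a vertex and a node is treated at most once. The first rule removes total mass at most $2T^{-5}$. By (8) with $S=\emptyset$, the second removes at most $15\mu(x)/q$ for each vertex $x$ and each height, hence at most $30s/q$ in all. The sum is less than $T^{-4}$, so an edge survives. The final graph satisfies (iii), and (ii) follows from (8) on normalizing the surviving weights. □

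### 3.4. Finding two points at distance one

Choose a level $k\ge1$ with $j(k)=j$ and $t<\Lambda^k\le t\Lambda^J$. Then $\ell=\Lambda^k/t$ is an even integer, and $\ell\le\delta^{-1/8}$. We use the maps $\phi_v$ of this level. The next lemma is proved in Section 4.2.

**Lemma 8.** *If a leaf $\omega$ is active at $x$, the endpoints of the walks from $x$ with $\ell$ edges of colour $\omega$ have at least $2^{bt\ell/(8r)}$ different restrictions to $I_{j,\omega}$.*

**Lemma 9.** *Let $v$ have height $h$ and be active at $x$. Consider the walks from $x$ with $3^h\ell$ edges, all coloured in the subtree of $v$. On their endpoints, $\phi_v$ takes at least $2^{\alpha_hD_h}$ values.*

*Proof.* Let $h=0$. Two endpoints differ in fewer than $4t\ell=4\Lambda^k$ sites, so the syndrome separates the restrictions in Lemma 8. The claim follows because
$$\frac{bt\ell/(8r)}{D_0}=\frac1{64Kr}\ge\epsilon.$$

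Now assume the claim at height $h$, write $\alpha=\alpha_h$ and $D=D_h$, and let $v$ have height $h+1$. By Lemma 7(i), an edge of colour $\omega$ changes no leaf map other than $\phi_\omega$. So from any vertex where the child $vi$ is active, $3^h\ell$ steps reach at least $2^{\alpha D}$ values of $\phi_v$, all in the coset of $V_i$ where the walk started. At each vertex reached, $v$ is still active and has at least 16 active children. We concatenate three such walks.

The first uses any child $vi$ active at $x$. It gives at least $2^{\alpha D}$ vertices with distinct values in one coset of $V_i$. A fraction at least $1/q$ of them share an active child $vi'$ with $i'\ne i$. By Lemma 5(i), their values meet at least $2^{\alpha D}/(4q^3)$ cosets of $V_{i'}$.

The second walk uses $vi'$ and therefore reaches at least $2^{2\alpha D}/(4q^3)$ values. Choose one vertex for each value. A fraction at least $q^{-16}$ of these vertices share 16 active children. Their values form a set $U$ with $\lg|U|\ge2\alpha D-20\lg q$.

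The third walk uses the child that Lemma 5(ii) selects from these 16. The function $u\mapsto u/2+c_0\min(u,2D-u)$ is nondecreasing and 1-Lipschitz. So the binary logarithm of the number of values reached is at least
$$2D\{\alpha+c_0\min(\alpha,1-\alpha)\}-(C_0+20)\lg q.$$
Since $D\ge T^{10}$ and $\min(\alpha,1-\alpha)\ge T^{-3}$, this is at least $2D\alpha_{h+1}$. □

*Proof of Theorem 3(a).* Take any edge of the graph, and apply Lemma 9 to the root at both of its ends. The walks have even length, so their endpoints form sets $B_0\subseteq A_0$ and $B_1\subseteq A_1$. For $x_0\in B_0$ and $x_1\in B_1$,
$$|x_0+x_1|\le2t(2\cdot3^s\ell+1)\le w_k.$$
Each set $\Phi_k(B_i)$ has at least $2^{(1-\epsilon)D_s}$ elements. Its density in the cube of dimension $D_k^*$ is thus at least $2^{-2\epsilon D_k^*}$.

By the bounded differences inequality, a uniform point of $\{0,1\}^D$ has mean Hamming distance at most $\sqrt{(D/2)\log(1/p)}$ from a set of density $p$. Hence the Hamming distance between $\Phi_k(B_0)$ and $\Phi_k(B_1)$ is at most
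$$2\sqrt\epsilon\,D_k^*\le D_k^*/(4T).$$
Some $x_0+x_1$ therefore lies in $S_k$, and $\rho(A_0,A_1)=1$. □

### 3.5. Proof of Theorems 1 and 2

We use the duality theorem of Le Cam and Kraft (Kraft 1955). In a dominated model, the infimum over tests of the sum of the two maximal error probabilities equals the supremum of the affinities between the two convex hulls. The following lemma is proved in Section 4.3.

**Lemma 10.** *Suppose that, for every division of $\mathcal Q_1,\dots,\mathcal Q_k$ into two groups, their unions can be tested with both error probabilities at most $\alpha\le1/2$. Then there are statistics $p_i\ge0$ of the same sample, with $\sum_ip_i\le1$, such that $\mathbb E_Qp_i\ge1-4\alpha$ for $Q\in\mathcal Q_i$. Consequently $L_n^F\le4L_n$ in every dominated model.*

*Proof of Theorem 1.* For integers $g\ge g_0$, with $g_0$ large, apply Theorem 3 with
$$K_g=\lfloor c\sqrt g/\log g\rfloor,\qquad T_g=K_g^{\lceil a\rceil}.$$
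Denote the resulting dimension and metric by $m_g$ and $\rho_g$. For $c=c(a)$ small, $m_g\le2^g$.

The parameter is a pair $(g,x)$. An observation always reveals $g$. With probability $2^{-g}$ it is *informative* and also contains a draw from $Q_x$. Otherwise it contains nothing more. The loss is $2^{-ag}\rho_g/T_g$ within component $g$, and $2^{-ag}+2^{-ag'}$ between different components $g,g'$.

All components with $2^{-ag}\le\gamma/2$ lie in one ball of radius $\gamma$. Each of the others has at most $2^{2^g}$ points, with $2^g<(2/\gamma)^{1/a}$. This proves the entropy bound.

Below, $u=n2^{-g}$, so that $2^{-ag}=(u/n)^a$. The number of informative observations is binomial with mean $u$.

*Upper bound on $R_n$.* By Theorem 3(c), exact recovery in component $g$ fails with probability at most
$$\pi_g=\min\{1,\ 4^{K_g}e^{-u/2}\},\qquad\text{and}\qquad u^a\pi_g=O(K_g^a). \tag{9}$$
Components with $g>\lg n$ have diameter at most $n^{-a}$. Hence $R_n=O((K_{\lceil\lg n\rceil}/n)^a)$.

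*Lower bound on $R_n$.* Put $K_*=K_{\lceil(\lg n)/2\rceil}$ and choose $g$ with $K_*/16<u\le K_*/8$. For large $n$, $K_g\ge K_*$. So with probability at least $7/8$ there are at most $K_g$ informative observations. Theorem 3(b) gives a risk of order at least $2^{-ag}\asymp(K_*/n)^a$. Finally, $K_*\asymp K_{\lceil\lg n\rceil}\asymp\lambda(n)$.

*Bounds on $L_n$.* Let $\mathcal Q_0,\mathcal Q_1$ be $2\gamma$-separated. Since $g$ is observed, we may choose a separate test in each component that both families meet.

Suppose their $\rho_g$-distance is at least 2. Theorem 3(a) and duality give a test from one informative observation with errors at most $1/4$. A majority vote over $k$ such observations errs with probability at most $e^{-k/8}$, which averages to at most $e^{-u/10}$. Here $\gamma\le(u/n)^a$.

Suppose instead that their $\rho_g$-distance is 1. Then $\gamma\le(u/n)^a/T_g$, and we use exact recovery and (9).

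In both cases, $\gamma$ times the error probability is $O(n^{-a})$, uniformly in $g$. An affinity is at most the sum of the errors of any test, so $L_n=O(n^{-a})$. Lemma 10 then bounds $L_n^F$.

Conversely, take $g=\lceil\lg n\rceil+2$ and two strings at distance $T_g$. With probability at least $3/4$ no observation is informative. So $L_n\gtrsim n^{-a}$.

*Bound on $L_n^A$.* A hypercube with a positive Assouad bound lies in one component $g$. The mean $\rho_i$-distance from a fixed vertex to a uniform vertex is at least $\alpha/2$, so $k\alpha/2\le2^{-ag}$. By Theorem 3(c), adjacent vertices have affinity at most $e^{-u/2}$. The product is $O(n^{-a})$. □

*Proof of Theorem 2.* Now take $K_g=\lfloor c\lambda(g)\rfloor$ and $T_g=K_g^{\lceil a\rceil}$, with $c$ so small that $m_g\le\sqrt g$. Let $U$ be uniform on the unit sphere $S^d$.

In one hemisphere choose disjoint caps of radius $g2^{-ag/2}$, one for each $y\in\{0,1\}^{m_g}$. Since $ad/2>1$, this is possible for large $g$, and their total probability is
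$$O(2^{\sqrt g}g^d2^{-adg/2})=o(2^{-g}/K_g). \tag{10}$$
Let $\varphi_y\ge0$ be a rescaled standard smooth bump of height one on the cap of $y$.

In the other hemisphere choose disjoint open bands $O_\xi$ of probability $2^{-g}\mathbb P(\xi)$, one for each design. Let $\chi_\xi\ge0$ be smooth and positive exactly on $O_\xi$. Let $v_\xi(x)\in[0,1]$ be an injective function of the restriction of $x$ that design $\xi$ reveals. Put
$$f_x=\frac{2^{-ag}}{T_g}\sum_y\rho_g(x,y)\varphi_y+\eta_g\sum_\xi v_\xi(x)\chi_\xi,$$
where $\eta_g>0$ is so small that the second term always has $C^2$ norm at most $2^{-ag}/T_g$. The family consists of the laws of
$$\{1+1/g+f_x(U)\}\,U,\qquad g\ge g_0,\quad x\in\{0,1\}^{m_g}.$$

We have $\|f_x\|_{C^2}=O(g^{-2})$. Reach and volume density are stable under small $C^2$ perturbations (for reach, see Federer 1959, Theorem 4.19). So the regularity requirements hold for large $g_0$.

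The supports of the bumps are disjoint, so $\|f_x-f_{x'}\|_\infty=2^{-ag}\rho_g(x,x')/T_g$. The Hausdorff distance between the two manifolds is at most this number. It is also at least half of it, because
$$z\mapsto\|z\|-1-1/g-f_{x'}(z/\|z\|)$$
is 2-Lipschitz on $\{\|z\|\ge1\}$ and vanishes on the manifold of $x'$.

Different components lie in disjoint shells, so an observation reveals $g$ and $U$. If $U$ falls in a band, which has probability $2^{-g}$, the observation is equivalent to a draw from $Q_x$. Outside the bands and caps it carries no information on $x$.

The upper bounds in the preceding proof now apply, using only the observations in the bands. In its two lower bounds $u\le K_g$, so by (10) no cap is hit, with probability tending to one. Those bounds use only the triangle inequality for the loss, so they hold for arbitrary set estimators. Finally, $K_*\asymp K_{\lceil\lg n\rceil}\asymp\lambda(\log n)$. □

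## 4. Proofs of auxiliary lemmas

### 4.1. Proof of Lemma 5

For $X,Y\subseteq\mathbb F_2^D$, let $\mathsf E(X,Y)$ count the solutions of $x+y=x'+y'$ with $x,x'\in X$ and $y,y'\in Y$. We use two published results, for $M\ge2$.

- *Balog–Szemerédi–Gowers* (Tao and Vu 2006, Section 2.5). If $\mathsf E(X,X)\ge|X|^3/M$, some $X'\subseteq X$ has $|X'|\ge M^{-C}|X|$ and $|X'+X'|\le M^C|X'|$, with $C$ absolute.
- *Polynomial Freiman–Ruzsa* (Gowers et al. 2025, Theorem 1.2). If $|X+X|\le M|X|$, then $2M^{12}$ cosets of a subspace of size at most $|X|$ suffice to cover $X$.

*Choice of the subspaces.* Choose the $V_i$ independently and uniformly. Since $\mathbb E|V_i\cap V_{i'}|\le2$, property (i) fails with probability at most $1/4$.

Let $W$ be a subspace of dimension $w$, $0<w<2D$. Put $\bar w=\min(w,2D-w)$ and $p=\lceil w/2-\bar w/8\rceil$. There are at most $4\cdot2^{p(w-p)}$ subspaces of $W$ of dimension $p$, and each lies in $V_i$ with probability at most $2^{-Dp}$. Also $p\ge3w/8$ and $D-w+p\ge3(2D-w)/8$. Thus
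$$\mathbb P\{\dim(V_i\cap W)\ge p\}\le4\cdot2^{-9w(2D-w)/64}.$$
There are at most $4\cdot2^{w(2D-w)}$ choices of $W$. So the probability that this event occurs for some $W$ and 16 indices is at most $8D(4q)^{16}2^{-(2D-1)}$, which is below $1/2$ for large $C_0$. We may therefore fix subspaces satisfying (i) and the following:

$(\star)$ For every proper nonzero subspace $W$, fewer than 16 indices have $\dim(V_i\cap W)\ge w/2-\bar w/8$.

*Reduction to three projections.* Given $U$ and 16 indices, put
$$\Delta=\max_i\lg|U/V_i|-u/2+3\lg q.$$
By (i), $|U|\le4q^2|U/V_i||U/V_{i'}|$, so $\Delta\ge\lg q$. It suffices to prove $\min(u,2D-u)=O(\Delta)$ with an absolute constant.

Let $\pi_1,\pi_2,\pi_3$ be linear maps onto $\mathbb F_2^D$ whose kernels are three of the 16 subspaces. Adding a map of rank $O(\Delta)$ to $\pi_i$ changes $\lg|\pi_iU|$ by $O(\Delta)$. By (i), such a change makes $(\pi_1,\pi_2)$ invertible. In the resulting coordinates $\pi_3(x,y)=Px+P'y$, where $P$ and $P'$ have corank $O(\Delta)$, again by (i). A second change makes $P$ and $P'$ invertible, and we absorb them into the coordinates. The images of $U$ under $x$, $y$ and $x+y$ now all have size at most $2^{u/2+O(\Delta)}$.

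*Finding a subspace.* Let $X$ consist of the first coordinates whose fibre in $U$ has at least half the average size of a nonempty fibre. Let $Y$ be the set of second coordinates. The fibres over $X$ contain at least half of $U$, each has size at least $2^{u/2-O(\Delta)}$, and $|X|=2^{u/2\pm O(\Delta)}$. By the Cauchy–Schwarz inequality,
$$\mathsf E(X,Y)\ge2^{3u/2-O(\Delta)},\qquad \mathsf E(X,Y)^2\le\mathsf E(X,X)|Y|^3.$$
Hence $\mathsf E(X,X)\ge2^{-O(\Delta)}|X|^3$. The two quoted results give a subspace $W_0$ with $|W_0|\le|X|$, one coset of which contains $2^{-O(\Delta)}|X|$ points of $X$.

Let $(\mathsf X,\mathsf Y)$ be uniform on the part of $U$ above these points. This part has at least $2^{u-O(\Delta)}$ elements. Writing $\mathrm{Ent}$ for binary Shannon entropy, we get $\mathrm{Ent}(\mathsf X\mid\mathsf Y)\ge u/2-O(\Delta)$. Since $\mathsf X+\mathsf Y$ determines $\mathsf Y$ modulo $W_0$,
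$$u/2+O(\Delta)\ge\mathrm{Ent}(\mathsf X+\mathsf Y)\ge\mathrm{Ent}(\mathsf Y\bmod W_0)+\mathrm{Ent}(\mathsf X\mid\mathsf Y).$$
So $\mathsf Y$ falls in one coset of $W_0$ with probability at least $2^{-O(\Delta)}$.

A coset of $W=W_0\times W_0$ therefore contains at least $2^{u-O(\Delta)}$ points of $U$, and $w=\dim W=u\pm O(\Delta)$. That coset contains at most $|U/V_i||V_i\cap W|$ points of $U$. It follows that $\dim(V_i\cap W)\ge w/2-O(\Delta)$ for all 16 indices. By $(\star)$, $\bar w=O(\Delta)$, as required. □

### 4.2. Proof of Lemma 8

Run the random walk given by Lemma 7(ii) for $\ell$ steps. Let $z_1,\dots,z_\ell$ be its increments restricted to $I_{j,\omega}$, so that $t/r\le|z_i|<2t$. Call the walk *regular* if each $z_i$ meets the union of the earlier increments in at most $t/(2r\ell)$ sites.

Given the past, the expected size of this intersection is at most $2t\ell T^5\delta$. By Markov's inequality and (3), the walk is irregular with probability at most $4r\ell^3T^5\delta\le1/2$.

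In a regular walk, at most $t/(2r)$ sites belong to more than one increment. So every $z_i$ shares at least $p=\lceil t/(2r)\rceil$ sites with $y=\sum_iz_i$. For a fixed $y$ with $|y|\le2t\ell$,
$$\mathbb P(|z_i\cap y|\ge p\mid\text{past})\le T^5\binom{2t\ell}{p}\delta^p\le T^5(12r\ell\delta)^p\le\delta^{p/2}.$$
The probability of a regular walk with a given sum is thus at most $\delta^{t\ell/(4r)}$. There are therefore at least $\frac12\,2^{bt\ell/(4r)}\ge2^{bt\ell/(8r)}$ different sums. □

### 4.3. Proof of Lemma 10

Index the divisions by $\sigma\in\{-1,1\}^k$. Write the corresponding test as a statistic $\varphi_\sigma\in[-1,1]$, with $\sigma_i\mathbb E_Q\varphi_\sigma\ge1-2\alpha$ for $Q\in\mathcal Q_i$. Set
$$p_i=\Big(2^{-k}\sum_\sigma\sigma_i\varphi_\sigma\Big)^2.$$
Bessel's inequality gives $\sum_ip_i\le1$, and Jensen's inequality gives $\mathbb E_Qp_i\ge(1-2\alpha)^2\ge1-4\alpha$.

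For pairwise $2\gamma$-separated families, duality provides the tests for every $\alpha>L_n/\gamma$. Selecting $i$ with probability at least $p_i$ shows that the minimax classification error is at most $4L_n/\gamma$. This bound is trivial when $L_n/\gamma\ge1/2$. □

### 4.4. Proof of Proposition 4

We use padded random partitions as in Mendel and Naor (2007), generated by exponential clocks in the manner of Miller, Peng and Xu (2013).

Let $Z$ be a $\gamma$-cover of size $N(\gamma)$, and assign to each $Q$ a centre $x\in Z$ within $\gamma$ of $\theta(Q)$. Fix $i\ge0$, put $\varepsilon=2^{-i-1}$, and measure distances in units of $258\cdot2^i\gamma$. By duality, a batch of $n$ observations tests $x\in A$ against $x\in B$ with errors at most $\varepsilon/32$, whenever $A,B\subseteq Z$ are at distance greater than 1.

*One update.* Let $p$ be positive weights on $Z$ with sum at most one. Draw an integer $\beta\ge1$ with probability $2^{-\beta}$, and independent standard exponentials $W_z$. The score of $z$ at $y$ is $W_ze^{\beta\rho(y,z)}/p(z)$. The cell of $z$ consists of the $y\in Z$ at which every other score exceeds $e^\beta$ times that of $z$.

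By the triangle inequality, distinct cells are at distance greater than 1. Given $\beta$, the point $x$ lies in the cell of $z$ with probability at least $e^{-\beta}\pi(z)$, where $\pi$ is the probability distribution proportional to $p(z)e^{-\beta\rho(x,z)}$. Apply Lemma 10 to the cells with a fresh batch, and let $p'$ be the average of the resulting weights over $\beta$ and $W$.

Suppose that $p(B(x,\varrho))\ge e^{-h}$ with $h>0$. For $\beta=\lceil h/4\rceil$ we have $\pi(B(x,\varrho+4))\ge1/2$. Average the weight of the cell containing $x$ over the partitions with this $\beta$ in which $x$ has a cell centred in that ball. This average lies in $[0,1]$ and has mean at least $1-\varepsilon/8$. So with probability at least $1-\varepsilon/4$ it is at least $1/2$, and then
$$p'(B(x,\varrho+4))\ge(2e)^{-\beta}/4\ge e^{-h/2-4}.$$

*Iteration.* Perform $4\ell$ updates. At each stage let $p$ be the sum of the uniform distribution and all earlier outputs, divided by $4\ell+1$. These weights never decrease. Initially $\varrho=0$ and $h=\log N(\gamma)+\log(4\ell+1)$. Each success replaces $(\varrho,h)$ by $(\varrho+4,\ h/2+4+\log(4\ell+1))$. Except with probability $\varepsilon^{2\ell}$ there are at least $\ell$ successes, and then
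$$p(B(x,4\ell))\ge e^{-9}(4\ell+1)^{-2}\ge2^{-10\ell}.$$

Among the $z$ with $p(B(z,4\ell))\ge2^{-10\ell}$, choose a maximal set with mutual distances above $8\ell$. It has at most $2^{10\ell}$ members, one of them within $8\ell$ of $x$. For each member, test $B(z,8\ell)$ against the complement of $B(z,8\ell+1)$ by majority over $24\ell$ new batches. Each test errs with probability at most $\varepsilon^{12\ell}$. Let $\hat\theta_i$ be any accepted member. In the original units, its error exceeds $\varrho_i=258(8\ell+2)2^i\gamma$ with probability at most $2\varepsilon^{2\ell}\le4^{-i-1}$.

*Combining the scales.* Compute these estimators from the same $28\ell n$ observations, stopping when $\varrho_i$ exceeds the diameter of $Z\cup\theta(\mathcal Q)$. As in Lepski's method, select the smallest $i$ such that $\rho(\hat\theta_i,\hat\theta_{i'})\le2\varrho_{i'}$ for all $i'>i$. If all estimators from index $i$ onward are accurate, the selected one has error at most $3\varrho_i$. This fails with probability at most $4^{-i}$, so the risk is $O(\varrho_0)=O(\ell\gamma)$. □
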